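# Inference after threshold optimization in multi-class ROC analysis: finite-sample bounds and the Tracy–Widom law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Youden index rates a diagnostic test for $M$ ordered classes by its true class fractions at the best thresholds. We study the largest number $L$ of sampled subjects that thresholds can classify correctly. For classes of equal size, $L$ is equivalent to the empirical index.

We first obtain a lower confidence limit for the best attainable accuracy, valid for all sample sizes and all marker distributions. We then consider a continuous marker unrelated to the class. For three classes of equal size we give the law of $L$ explicitly. For $M$ classes of equal size we prove a Tracy–Widom limit whenever $M\to\infty$, with no restriction on the class size. Unequal sizes are covered under an explicit condition. This extends the Baik–Deift–Johansson theorem to random permutations of multisets.

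Finally, suppose that subjects are sampled as a cohort, that $M$ and the sample size diverge, and that the accuracy is at most a fixed multiple of $1/M$. The Tracy–Widom law is then the worst-case law over all distributions, and the critical values behind our confidence limit are asymptotically the best possible for $L$.

*Keywords:* Diagnostic test; Longest increasing subsequence; Nonparametric inference; Optimal thresholds; Youden index.

## 1. Introduction

The thresholds of a diagnostic test are seldom known in advance. They are usually selected on the data that also serve to report its accuracy. The reported accuracy is therefore too high, and valid inference requires knowing by how much.

Let $Y$ be a test result with distribution function $F_d$ in class $d=1,\dots,M$, the classes being ordered by severity. Thresholds $-\infty=t_0\le t_1\le\dots\le t_M=\infty$ assign a subject to class $d$ when $t_{d-1}<Y\le t_d$. The true class fractions (TCFs) and the generalized Youden index (Nakas and others, 2010, 2013) are
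$$
\theta_d(t)=F_d(t_d)-F_d(t_{d-1}),\qquad J=\sup_t\sum_{d=1}^M\theta_d(t)-1 .
$$
Write $\widehat\theta_d$ and $\widehat J$ for the empirical versions, based on $n_d$ subjects from class $d$, and let $N=\sum_d n_d$.

We consider two designs, both with independent subjects. In the *fixed design* the $n_d\ge1$ are prescribed, and we put $p_d=n_d/N$. It is *balanced* if all $n_d$ equal $n$. In the *cohort design* only $N$ is prescribed, and a subject belongs to class $d$ with probability $p_d>0$. In both cases, define
$$
A=\sup_t\sum_d p_d\,\theta_d(t),\qquad L=\max_t\sum_d n_d\,\widehat\theta_d(t).
$$
Thus $A\ge 1/M$ is the best attainable accuracy. In a balanced design, $A=(1+J)/M$ and $L=n(1+\widehat J)$. We call the marker *uninformative* if all $F_d$ equal one continuous distribution function.

With class sizes and thresholds fixed, the counts $n_d\widehat\theta_d$ are independent binomial variables. To, Adimari and Chiogna (2023) build on this to obtain empirical likelihood regions for three classes. They point to the case $M>3$, and leave open inference at thresholds selected by criteria such as the generalized Youden index.

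For $M=2$, the statistic $\widehat J$ is the one-sided Smirnov statistic, whose null law for equal sizes was found by Gnedenko and Korolyuk (1951). Large-sample inference has been developed under smoothness conditions (Hsieh and Turnbull, 1996) and under semiparametric models (Liu and others, 2026). For $M\ge3$, the proposals known to us rest on parametric assumptions, smoothing or resampling (Nakas and others, 2010; Luo and Xiong, 2013; Attwood and others, 2014).

A second literature is also relevant. Sort the subjects by marker value and read off their class labels. In the absence of ties, $L$ is the length of the longest nondecreasing subsequence of this word. In the fixed design with an uninformative marker, the word is a uniformly random permutation of the multiset with $n_d$ copies of $d$.

When every $n_d=1$, Baik, Deift and Johansson (1999) proved that $L$, suitably normalized, converges to the law of Tracy and Widom (1994),
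$$
F_{\rm TW}(t)=\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{(t,\infty)^k}\det[K_{\rm Ai}(x_i,x_j)]\,dx,
\qquad K_{\rm Ai}(x,y)=\int_0^\infty {\rm Ai}(x+s){\rm Ai}(y+s)\,ds .
$$
Words with independent letters were treated by Johansson (2001), Tracy and Widom (2001) and Houdré and Xu (2009), among others. For $n$ copies of each letter, Gerin (2024) obtained the first-order value $n+2\sqrt{nM}$.

We know of no limit law for $L$ with prescribed multiplicities $n\ge2$ and a growing alphabet. The obstacle is that prescribing the class sizes imposes $M$ constraints on the determinantal Poisson model, while the usual de-Poissonization argument handles one. The purpose of this paper is to supply that limit law, and to show that the uninformative marker also calibrates inference for arbitrary markers.

Section 2 states the results, Section 3 gives numerical illustrations, and Section 4 describes their limits. The Supplementary Materials contain all proofs.

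## 2. The proposal

### 2.1 Confidence limits for the optimal accuracy

Let $W_M(x)$ denote the statistic $L$ for an uninformative marker when the $M$ class sizes are independent Poisson variables with mean $x$. It is easy to simulate, and its distribution function is a Toeplitz determinant (Tracy and Widom, 2001). For $\nu>0$, put
$$
\beta(\nu)=\begin{cases}\Pr\{{\rm Poi}(\nu)\ge N\}&\text{in the cohort design},\\[2pt] \prod_d\Pr\{{\rm Poi}(\nu p_d)\ge n_d\}&\text{in the fixed design},\end{cases}
$$
and
$$
\Pi(a,\ell)=\inf_{\nu>0}\frac{\Pr\{W_M(\nu a)\ge\ell\}}{\beta(\nu)} .
$$

**Theorem 2.1.** *Let $F_1,\dots,F_M$ be arbitrary distribution functions.*

*(i) In the fixed design, if $J=0$, then $\widehat J$ is stochastically no larger than it is for an uninformative marker.*

*(ii) In either design, if $A\le a$, then $\Pr(L\ge\ell)\le\Pi(a,\ell)$ for every $\ell$.*

Section A of the Supplementary Materials gives the proof. No continuity, stochastic ordering or uniqueness of the optimal thresholds is assumed.

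The function $\Pi$ is nondecreasing in $a$ and nonincreasing in $\ell$. Applying (ii) at the smallest integer $\ell$ with $\Pi(A,\ell)\le\alpha$ shows that
$$
\mathcal R_\alpha=\{a\in[1/M,1]:\ \Pi(a,L)>\alpha\}
$$
is a one-sided confidence interval for $A$ with coverage at least $1-\alpha$. In a balanced design it gives a lower limit for $J=MA-1$.

### 2.2 The null distribution for three classes

By Theorem 2.1(i), the uninformative marker is least favourable for the composite hypothesis $J=0$. For two classes of size $n$, the corresponding limiting tail of $\sqrt n\,\widehat J$ is $e^{-x^2}$. Classical tableau counts give the following three-class counterpart.

**Theorem 2.2.** *For an uninformative marker and three classes of size $n$,*
$$
\Pr(L=\ell)=(n!)^3\sum_\lambda\{1+\min(\lambda_1-\lambda_2,\lambda_2-\lambda_3)\}\,
\frac{(\lambda_1-\lambda_2+1)(\lambda_2-\lambda_3+1)(\lambda_1-\lambda_3+2)}{(\lambda_1+2)!\,(\lambda_2+1)!\,\lambda_3!},
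$$
*where the sum is over integers $\ell=\lambda_1\ge\lambda_2\ge\lambda_3\ge0$ with total $3n$. As $n\to\infty$, for $x\ge0$, the probability $\Pr(\sqrt n\,\widehat J>x)$ tends to*
$$
Q(x)=\tfrac32e^{-x^2}-\tfrac12e^{-3x^2}+\tfrac{3\sqrt\pi}4\,x\,e^{-3x^2/4}\{3\,{\rm erf}(x/2)-{\rm erf}(3x/2)\}.
$$

The calculation is in Section B.

### 2.3 The null distribution for many classes

Given $n_1,\dots,n_M$, consider
$$
H(z)=z+\sum_{d=1}^M\frac{n_d}{z-n_d}.
$$
On $(\max_dn_d,\infty)$ this function is strictly convex and diverges at both ends. Let $\rho$ be its minimizer there, put $r_d=\rho-n_d$, and define
$$
c=H(\rho),\qquad \sigma=\Big(\rho^2\sum_d\frac{n_d}{r_d^3}\Big)^{1/3},\qquad \kappa=\frac{\sigma\min_dr_d}{\rho}.
$$

**Theorem 2.3.** *For an uninformative marker, along any sequence of fixed designs with $\kappa\to\infty$,*
$$
\Pr\{(L-c)/\sigma\le t\}\longrightarrow F_{\rm TW}(t)\qquad\text{for every }t. \tag{2.1}
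$$
*In particular:*

*(i) For balanced designs, $c=n+2\sqrt N$ and $\sigma=N^{1/6}(1+\sqrt{n/M})^{2/3}$. The limit (2.1) holds if and only if $M\to\infty$, whatever the behaviour of $n$.*

*(ii) The limit (2.1) holds if $N\to\infty$ and $\max_dn_d\le(1-\varepsilon)\sqrt N$ for a fixed $\varepsilon>0$.*

*The limit (2.1) also holds when the class sizes are independent Poisson variables with positive real means $n_d$ and $\kappa\to\infty$.*

The proof, in Section C, removes the Poisson randomness from each class separately, inside an exact contour integral.

Let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $F_{\rm TW}$. By Theorems 2.1(i) and 2.3(i), in a balanced design the test that rejects $J=0$ when
$$
\widehat J>2\sqrt{M/n}+q_{1-\alpha}\,\sigma/n
$$
has size tending to $\alpha$ as $M\to\infty$.

### 2.4 Worst-case behaviour over all markers

For equal Poisson means $x$, the constants of Theorem 2.3 become
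$$
c_M(x)=x+2\sqrt{Mx},\qquad \sigma_M(x)=(x+\sqrt{Mx})^{2/3}(Mx)^{-1/6},
$$
which is the normalization of Johansson (2001). The next result shows that Theorem 2.1(ii) is asymptotically sharp.

**Theorem 2.4.** *Fix $S\ge1$.*

*(i) In the cohort design, let $M,N\to\infty$ at arbitrary rates. Put $x=NS/M$ and $\ell_t=\lfloor c_M(x)+t\sigma_M(x)\rfloor+1$. For every $t$, both*
$$
\sup_{A\le S/M}\Pr(L\ge\ell_t)\qquad\text{and}\qquad\Pi(S/M,\ell_t)
$$
*tend to $1-F_{\rm TW}(t)$. The supremum is over all class probabilities and marker distributions with $A\le S/M$.*

*(ii) In the balanced fixed design, let $M\to\infty$ and $n/\log M\to\infty$. Then*
$$
\sup_{J\le S-1}\Pr\Big\{\widehat J>S-1+y\sqrt{SM/n}\Big\}\longrightarrow
\begin{cases}0,&y>2,\\ 1,&y<2.\end{cases}
$$

Section D proves this, and shows that shifted uniform distributions attain both limits.

Consider the setting of (i). The smallest valid level-$\alpha$ critical value for testing $A\le S/M$ with the statistic $L$ is $c_M(x)+\{q_{1-\alpha}+o(1)\}\sigma_M(x)$. The critical value used by $\mathcal R_\alpha$ has the same expansion.

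## 3. An illustrative example

The numbers below are evaluations of the limit formulas. We have not examined their finite-sample accuracy by simulation.

Take an uninformative marker and three classes of size $n$. At fixed thresholds, the sum of the empirical TCFs has mean $1$ and variance at most $2/(3n)$. An analyst who treats the Youden-optimal thresholds as fixed might therefore reject $J=0$, at the 5% level, when
$$
\sqrt n\,\widehat J>1.645\sqrt{2/3}\approx1.343 .
$$
By Theorem 2.2, the limiting size of this test is $Q(1.343)\approx0.70$. The correct limiting critical value is about $2.54$, which for $n=30$ corresponds to $\widehat J\approx0.46$.

For $M=n=50$, Theorem 2.3 gives $c=150$ and $\sigma\approx5.85$. Since $q_{0.95}\approx-0.23$, the approximate 5% critical value for $L$ is $149$. Any thresholds chosen in advance classify only $50$ subjects correctly on average.

## 4. Discussion

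Theorem 2.1 reduces lower confidence limits for the optimal accuracy to a calculation for an uninformative marker. Theorems 2.2 and 2.3 give null laws, and Theorem 2.4 identifies settings in which the reduction is asymptotically sharp. Three questions remain open.

**Informative markers in the fixed design.** The interval $\mathcal R_\alpha$ is always valid, but in this design we have proved sharpness only to first order, under the conditions of Theorem 2.4(ii). With few classes the interval can be conservative.

**Unequal class sizes.** Theorem 2.3 concerns $L$, which weights the TCFs by class size. For unequal sizes, Theorem 2.1(i) still justifies a Monte Carlo test based on the unweighted index $\widehat J$, but we have no limit law for that statistic.

**Confidence regions for the optimal TCFs.** Our results concern the optimized sum of the TCFs. They do not give the joint regions for the individual fractions that To, Adimari and Chiogna (2023) ask for.

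## Supplementary Materials

### A. Proof of Theorem 2.1

**Lemma A.1.** *Let $p_1,\dots,p_M$ be any positive weights, and let $A=\sup_t\sum_dp_d\theta_d(t)$. Each subject can be given a second marker value $V$, keeping subjects independent and identically distributed within classes, so that:*

*(a) in class $d$, the variable $V$ takes values in $[0,A]$ and has a density bounded by $1/p_d$;*

*(b) any set of subjects classified correctly by one threshold vector for $Y$ is classified correctly by one threshold vector for $V$.*

*Proof.* For $y\in[-\infty,\infty]$, define
$$
G_d(y)=\sup\Big\{\sum_{j\le d}p_j\{F_j(t_j)-F_j(t_{j-1})\}:\ -\infty=t_0\le\dots\le t_d=y\Big\}.
$$
Taking $t_{d-1}=t_d$ gives $G_{d-1}\le G_d$. Increasing $t_d$ alone shows that $R_d=G_d-p_dF_d$ is nondecreasing. In particular, $G_d$ is nondecreasing and $0\le G_d\le G_M(\infty)=A$.

For a subject in class $d$, write $Y=F_d^{-1}(U)$ with $U$ uniform on $(0,1)$, and set
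$$
V=p_dU+R_d(Y).
$$
Since $Y\le y$ is equivalent to $U\le F_d(y)$,
$$
y<Y\le y'\quad\Longrightarrow\quad G_d(y)<V\le G_d(y'). \tag{A.1}
$$
Hence $0<V\le A$. As a function of $U$, the variable $V$ increases at rate at least $p_d$. So $\Pr(V\in I)\le|I|/p_d$ for every interval $I$, which proves (a).

Given thresholds $t$, the numbers $t'_d=G_d(t_d)$, $1\le d<M$, are nondecreasing. Put $t_0'=-\infty$ and $t'_M=\infty$. By (A.1) and $G_{d-1}\le G_d$, a subject of class $d$ with $t_{d-1}<Y\le t_d$ has $t'_{d-1}<V\le t'_d$. This proves (b). ∎

For Theorem 2.1(i), apply the lemma with all weights equal to $1/M$. If $J=0$, then in every class $V$ has a density bounded by $M$ on $[0,1/M]$, and so is uniform. By (b), the empirical index of $Y$ is at most that of $V$.

For (ii), use the weights of the design. Consider the experiment with independent ${\rm Poi}(\nu p_d)$ class sizes, and call its statistic $L_\nu$. By (a), the values of $V$ in the $M$ classes form independent Poisson processes on $[0,a]$, each with intensity at most $\nu$. Add independent Poisson points to raise every intensity to $\nu$. Adding subjects cannot lower the statistic, so (b) gives
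$$
\Pr(L_\nu\ge\ell)\le\Pr\{W_M(\nu a)\ge\ell\}.
$$

Now draw the actual sample and the Poisson sample as initial segments of the same infinite sequences. Use one sequence in the cohort design, and one per class in the fixed design. The event that the Poisson sample contains the actual sample has probability $\beta(\nu)$ and is independent of $L$. Therefore $\beta(\nu)\Pr(L\ge\ell)\le\Pr(L_\nu\ge\ell)$. ∎

### B. Proof of Theorem 2.2

We use the Robinson–Schensted–Knuth correspondence (Stanley, 1999, Chapter 7). It assigns to a word a partition $\lambda$ whose first part is the length of the longest nondecreasing subsequence. The number of words with content $\mathbf n=(n_1,\dots,n_M)$ and shape $\lambda$ is $f^\lambda K_{\lambda\mathbf n}$. Here $f^\lambda$ counts standard tableaux, and $K_{\lambda\mathbf n}$ is the Kostka number.

For $\mathbf n=(n,n,n)$, the Kostka number counts integer pairs $(\mu_1,\mu_2)$ with sum $2n$ and $\lambda_1\ge\mu_1\ge\lambda_2\ge\mu_2\ge\lambda_3$. There are $1+\lambda_1-\lambda_2$ of them if $\lambda_2\ge n$, and $1+\lambda_2-\lambda_3$ otherwise. In each case this is the smaller of the two numbers. The hook formula for $f^\lambda$, and division by $(3n)!/(n!)^3$, give the exact law.

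Put $x=(\lambda_1-n)/\sqrt n$ and $y=(\lambda_2-\lambda_3)/\sqrt n$. These points lie on a lattice with cell area $2/n$. By Stirling's formula, their probabilities divided by $2/n$ converge locally uniformly to
$$
\tfrac18\,y(9x^2-y^2)\min\{y,(3x-y)/2\}\,e^{-(3x^2+y^2)/4},\qquad 0<y<3x .
$$
Integrating over $y$, separately on $(0,x)$ and $(x,3x)$, gives
$$
\tfrac34x(e^{-x^2}-e^{-3x^2})+\tfrac{\sqrt\pi}8(9x^2-6)e^{-3x^2/4}\{3\,{\rm erf}(x/2)-{\rm erf}(3x/2)\}=-Q'(x).
$$
Since $Q(0)=1$ and $Q(\infty)=0$, the limit is a probability density. Scheffé's theorem completes the proof. ∎

### C. Proof of Theorem 2.3

We work with Laplace transforms of correlation functions, as did Okounkov (2000). Related contour integrals appear in Borodin and Gorin (2016) and Ahn (2020). Lemma C.1 is a form of analytic de-Poissonization (Jacquet and Szpankowski, 1998).

Let $\lambda$ be the shape of the word, and put $y_i=\lambda_i-i+\frac12$ for $i\ge1$. Fix $k\ge1$ and $\tau_1,\dots,\tau_k>0$. Set $s_j=\tau_j/\sigma$ and
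$$
T=\mathbb E\sum_{i_1,\dots,i_k\ \rm distinct}\ \prod_{j=1}^k e^{s_jy_{i_j}} .
$$
Constants $C$ may depend on $k$ and the $\tau_j$, but not on the design. Since $H'(\rho)=0$,
$$
\sum_d n_d/r_d^2=1. \tag{C.1}
$$
Put $b_d=\sigma r_d/\rho$. From the definitions and (C.1),
$$
\sigma\ge b_d\ge\kappa,\qquad \frac{\sigma^2}{\rho}=\frac\rho\sigma\sum_d\frac{n_d}{r_d^3}\le\frac1\kappa. \tag{C.2}
$$
We may assume $\kappa\ge\max(1,\tau_1,\dots,\tau_k)$.

**Step 1: an exact formula.** First let the class sizes be independent Poisson variables with means $x_d$. By the correspondence in Section B, $\lambda$ has the Schur measure
$$
e^{-\sum_d x_d}\,s_\lambda(x_1,\dots,x_M)\,f^\lambda/|\lambda|!,
$$
where $s_\lambda$ is the Schur polynomial. Put $\Psi(z)=e^z\prod_d(1-x_d/z)$.

Okounkov (2001) proved that $\{y_i\}$ is then a determinantal point process on $\mathbb Z+\frac12$. Its kernel $K(y,y')$ is the coefficient of $u^{y-1/2}v^{-y'-1/2}$ in the Laurent expansion of
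$$
\frac{\Psi(u)}{\Psi(v)(u-v)},\qquad \max_dx_d<|v|<|u| .
$$

Set $u_j=e^{s_j/2}z_j$ and $v_j=e^{-s_j/2}z_j$, with all $z_j$ on one large circle. Then
$$
\oint u_j^{y-1/2}v_j^{-y'-1/2}\,\frac{dz_j}{2\pi i}=e^{s_jy}\,\mathbf 1\{y=y'\}.
$$
Expanding the determinant and integrating the absolutely convergent series term by term, we obtain
$$
T=\oint\!\cdots\!\oint\det\Big[\frac1{u_i-v_j}\Big]\prod_{d=1}^Mg(x_d)\prod_{j=1}^ke^{u_j-v_j}\frac{dz_j}{2\pi i},
\qquad g(x)=\prod_{j=1}^k\frac{1-x/u_j}{1-x/v_j}. \tag{C.3}
$$

Multiply (C.3) by $e^{\sum_d x_d}$ and compare the coefficients of $\prod_dx_d^{n_d}/n_d!$. This shows that (C.3) also holds in the fixed design, with $g(x_d)$ replaced by $\mathcal L_{n_d}g$, where
$$
\mathcal L_ng=n!\,[x^n]\,e^xg(x).
$$
Each $\mathcal L_ng$ is a polynomial in $1/z_1,\dots,1/z_k$. In the Poisson case we take $x_d=n_d$ from now on.

**Step 2: the contour.** Let $\Omega$ be the union of the triangle with vertices $1,\pm i\sqrt3$ and the half disc $\{|z|\le\sqrt3,\ {\rm Re}\,z\le0\}$. This set is convex, and it contains the disc of radius $\sqrt3/2$ about $0$. Since $b\Omega=a\Omega+(b-a)\Omega$,
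$$
{\rm dist}(a\Omega,\ b\,\partial\Omega)\ge\tfrac{\sqrt3}2(b-a),\qquad 0\le a<b .
$$
Also $\rho e^{-s_j/2}-n_d\ge r_d-\rho\tau_j/(2\sigma)\ge r_d/2$. Hence, when all $z_j\in\rho\,\partial\Omega$,
$$
|v_j-x|\ge r_d/3\quad(x\in n_d\Omega),\qquad |u_i-v_j|\ge\frac{\rho}{C\sigma},\qquad |u_j-v_j|\le\frac{C\rho}\sigma. \tag{C.4}
$$

Deform all $k$ circles simultaneously to $\rho\,\partial\Omega$, through boundaries of convex sets containing $\rho\Omega$. A ray from $0$ meets such a boundary once, so $u_i\ne v_j$ throughout. We also have $z_j\ne0$ and $v_j\ne n_d$ throughout. No singularity is crossed, in either version of (C.3).

**Step 3: prescribing the class sizes.**

**Lemma C.1.** *If $n\ge1$ is an integer and $g$ is analytic near $n\Omega$, then*
$$
|\mathcal L_ng-g(n)|\le C_0\,n\sup_{n\Omega}|g''|,
$$
*where $C_0$ is an absolute constant.*

*Proof.* We have $\mathcal L_n1=1$ and $\mathcal L_nx=n$. Cauchy's formula therefore gives
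$$
\mathcal L_ng-g(n)=\frac{n!}{2\pi i}\oint_{n\partial\Omega}\{g(x)-g(n)-g'(n)(x-n)\}\frac{e^x}{x^{n+1}}\,dx .
$$
Write $x=n\zeta$. On the two segments of $\partial\Omega$, we have $\zeta=1+te^{\pm2\pi i/3}$ with $0\le t\le2$, and
$$
\Big|\frac{e^{\zeta-1}}\zeta\Big|^2=\frac{e^{-t}}{1-t+t^2}\le\frac{1-t+t^2/2}{1-t+t^2}\le1-\frac{t^2}6 .
$$
On the arc, the left side is at most $e^{-2}/3$, while $|\zeta-1|^2<8$. Thus $|e^{\zeta-1}/\zeta|\le e^{-|\zeta-1|^2/12}$ on all of $\partial\Omega$.

Now use Taylor's theorem on the convex set $n\Omega$, and the bound $n!\,e^nn^{-n}\le e\sqrt n$. The error is at most an absolute constant times
$$
n^{5/2}\sup_{n\Omega}|g''|\oint_{\partial\Omega}|\zeta-1|^2e^{-n|\zeta-1|^2/12}\,|d\zeta| .
$$
The last integral is $O(n^{-3/2})$. ∎

The function $g$ in (C.3) can be written as
$$
g(x)=\prod_je^{-s_j}\Big(1+\frac{u_j-v_j}{v_j-x}\Big).
$$
By (C.2) and (C.4), on $n_d\Omega$ we have $g=1+O(1/\kappa)$ and $|g''|\le C/(\kappa r_d^2)$. For large $\kappa$, Lemma C.1 and (C.1) then give
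$$
\sum_d\Big|\frac{\mathcal L_{n_d}g}{g(n_d)}-1\Big|\le\frac C\kappa\sum_d\frac{n_d}{r_d^2}=\frac C\kappa .
$$
Prescribing all $M$ class sizes thus multiplies the Poisson integrand by $1+O(1/\kappa)$, uniformly on the contours.

**Step 4: the limit of the integral.** Substitute $z=\rho(1+w/\sigma)$. By (C.1),
$$
H(\rho+\zeta)-c=\sum_d\frac{n_d}{r_d^2}\,\frac{\zeta^2}{r_d+\zeta}.
$$
Consequently
$$
h(w):=\frac{H(z)-c}\sigma=\sum_d\omega_d\,\frac{w^2}{1+w/b_d},\qquad \omega_d=\frac{\rho^2n_d}{\sigma^3r_d^3},\qquad\sum_d\omega_d=1 .
$$
In particular, $h(w)\to w^2$ locally uniformly.

Because $z\Psi'(z)/\Psi(z)=H(z)$, each variable contributes the factor
$$
e^{-sc}\,\frac{\Psi(u)}{\Psi(v)}=\exp\int_{-\tau/2}^{\tau/2}h(w_\xi)\,d\xi,\qquad w_\xi=w+(e^{\xi/\sigma}-1)(\sigma+w), \tag{C.5}
$$
where the index $j$ is omitted. On the contour, $|w_\xi-w|\le C$. For fixed $w$ we have $w_\xi\to w+\xi$, so (C.5) tends to $\exp(\tau w^2+\tau^3/12)$. We now find a dominating function.

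On the two segments, $\arg w=\pm2\pi/3$. Once $|w|$ exceeds a constant, the point $\zeta=w_\xi$ satisfies
$$
|\zeta|\ge\max(1,|w|/2),\qquad {\rm Re}\,\zeta\le-|\zeta|/4,\qquad {\rm Re}\,\zeta^2\le-|\zeta|^2/4 .
$$
For every $b\ge1$ it follows that
$$
{\rm Re}\,\frac{\zeta^2}{1+\zeta/b}=\frac{{\rm Re}\,\zeta^2+|\zeta|^2\,{\rm Re}\,\zeta/b}{|1+\zeta/b|^2}\le-\frac{|\zeta|^2}{4(1+|\zeta|/b)}\le-\frac{|w|}{16}.
$$

On the arc, the point $e^{\xi/\sigma}z$ has nonpositive real part, so ${\rm Re}\,H(e^{\xi/\sigma}z)\le0$. Using $c\ge\rho$, (C.2) and $|w|\le3\sigma$, we get
$$
{\rm Re}\,h(w_\xi)\le-\rho/\sigma\le-\sigma\le-|w|/3 .
$$

So (C.5) is bounded in modulus by $Ce^{-\tau|w|/16}$ on the whole contour. By (C.4), the determinant times the Jacobian $(\rho/\sigma)^k$ is bounded. On the arc $|w|\ge\sigma$ and the length is $O(\sigma)$, so its contribution vanishes. Dominated convergence gives, for both fixed and Poisson class sizes,
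$$
e^{-c\sum_js_j}\,T\longrightarrow\int\!\cdots\!\int\det\Big[\frac1{w_i-w_j+(\tau_i+\tau_j)/2}\Big]\prod_je^{\tau_jw_j^2+\tau_j^3/12}\,\frac{dw_j}{2\pi i}. \tag{C.6}
$$
Each $w_j$ runs from $\infty e^{-2\pi i/3}$ through $0$ to $\infty e^{2\pi i/3}$.

These contours can be opened simultaneously to the imaginary axis. During the deformation ${\rm Re}\,w_j^2\le-|w_j|^2/2$, and the denominators stay bounded away from zero.

**Step 5: identification.** We use the following identity (Okounkov, 2002), valid for $\tau>0$:
$$
\int_{\mathbb R}e^{\tau x}{\rm Ai}(x+a){\rm Ai}(x+b)\,dx=\frac1{2\sqrt{\pi\tau}}\exp\Big\{\frac{\tau^3}{12}-\frac{\tau(a+b)}2-\frac{(a-b)^2}{4\tau}\Big\}.
$$
Its right side equals
$$
\int_{i\mathbb R}\exp\Big\{\tau w^2+\frac{\tau^3}{12}-a\Big(\frac\tau2+w\Big)-b\Big(\frac\tau2-w\Big)\Big\}\frac{dw}{2\pi i}.
$$
Expand $\det[K_{\rm Ai}(x_i,x_j)]$ over permutations and apply the identity to each $x_j$. Then integrate over the $k$ variables in the definition of $K_{\rm Ai}$. As in Borodin and Gorin (2016), this shows that the limit in (C.6) is
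$$
\int_{\mathbb R^k}e^{\sum_j\tau_jx_j}\det[K_{\rm Ai}(x_i,x_j)]\,dx .
$$

Let $\mu_k$ be the $k$th factorial moment measure of the points $(y_i-c)/\sigma$. The left side of (C.6) is its Laplace transform, and we have proved convergence for all positive $\tau_1,\dots,\tau_k$. By the continuity theorem, the finite measures $e^{\sum_jx_j}\mu_k(dx)$ converge weakly to $e^{\sum_jx_j}\det[K_{\rm Ai}(x_i,x_j)]\,dx$.

The function $e^{-\sum_jx_j}\mathbf 1\{\min_jx_j>t\}$ is bounded and almost everywhere continuous. Hence
$$
\mu_k\big((t,\infty)^k\big)\longrightarrow\int_{(t,\infty)^k}\det[K_{\rm Ai}(x_i,x_j)]\,dx .
$$
The left side is the $k$th factorial moment of the number of points above $t$. The series defining $F_{\rm TW}$ converges, so the Bonferroni inequalities give $\Pr\{(y_1-c)/\sigma\le t\}\to F_{\rm TW}(t)$. Since $y_1=L-\frac12$ and $\sigma\to\infty$, this is (2.1).

**Step 6: the special cases.** In a balanced design, (C.1) gives $r_d=\sqrt N$. This yields the stated $c$ and $\sigma$, and also
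$$
\kappa^{-3}=M^{-1}+N^{-1/2},\qquad \sigma=\sqrt N/\kappa^2. \tag{C.7}
$$
As $N\ge M$, we have $\kappa\to\infty$ whenever $M\to\infty$.

Conversely, $L\ge n$ implies $(L-c)/\sigma\ge-2\kappa^2\ge-2M^{2/3}$. Since $F_{\rm TW}$ is everywhere positive, (2.1) fails along any subsequence with bounded $M$. This proves (i).

For (ii), equation (C.1) gives $\rho\ge\sqrt N$ and $\sigma^3\ge\rho$. Hence $\min_dr_d\ge\varepsilon\rho$, and $\kappa\ge\varepsilon N^{1/6}\to\infty$. ∎

### D. Proof of Theorem 2.4

Suppose that $M\to\infty$ and $Mx\to\infty$. The Poisson case of Theorem 2.3, and (C.7) with $Mx$ in place of $N$, give
$$
\frac{W_M(x)-c_M(x)}{\sigma_M(x)}\xrightarrow{d}F_{\rm TW},\qquad W_M(x)=x+\{2+o_P(1)\}\sqrt{Mx}. \tag{D.1}
$$
The next lemma is a localization argument of the kind used by Deuschel and Zeitouni (1995).

**Lemma D.1.** *Realize $W_M(x)$ with marker values uniform on $[0,1]$, and fix $\varepsilon\in(0,1)$. Let $M\to\infty$ and $Mx\to\infty$. With probability tending to one, every subject classified correctly by an optimal threshold vector has class $d$ and value $y$ with $|y-d/M|\le\varepsilon$.*

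*Proof.* Fix an integer $k$ with $k^{-1/2}\le\varepsilon^2/16$. Suppose that such a subject has $y>d/M+\varepsilon$. Put $v=\lfloor ky\rfloor/k$, let $j\le d$ be the class to which the thresholds assign $v$, and put $u=\lceil kj/M\rceil/k$. Then $v-u\ge\varepsilon-2/k\ge\varepsilon/2$.

Correctly classified subjects with value at most $v$ have class at most $uM$. Those with value above $v$ have class above $(u-1/k)M$. Apply (D.1) to these two rectangles of classes and values, the second being empty if $v=1$. There are finitely many possible pairs $(u,v)$, so uniformly over them
$$
W_M(x)\le x+2\sqrt{Mx}\,\Big\{\sqrt{uv}+\sqrt{(1-u+1/k)(1-v)}+o_P(1)\Big\}.
$$
The two square roots in braces sum to at most
$$
\sqrt{1-(v-u)^2}+k^{-1/2}\le1-\varepsilon^2/16 .
$$
By (D.1), this event has probability tending to zero. The case $y<d/M-\varepsilon$ follows by reversing the order of both classes and values. ∎

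Take $x=NS/M$ and $\delta\in(0,1)$. Theorem 2.1(ii), with $\nu=N(1+\delta)$, gives
$$
\sup_{A\le S/M}\Pr(L\ge\ell)\le\Pi(S/M,\ell)\le\frac{\Pr\{W_M(x(1+\delta))\ge\ell\}}{\beta(N(1+\delta))}. \tag{D.2}
$$

For a lower bound, take $p_d=1/M$. Let $F_d$ be uniform on a unit interval $I_d\subset[0,S]$ that contains
$$
[0,S]\cap[Sd/M-\tfrac12,\ Sd/M+\tfrac12].
$$
Any thresholds split $[0,S]$ into disjoint pieces, so $\sum_d\theta_d\le S$ and $A\le S/M$.

In the Poisson experiment with $\nu=N(1-\delta)$, class $d$ is a Poisson process with intensity $\nu/M$ on $I_d$. Extend it to $[0,S]$ with the same intensity. The statistic of the extended sample is a copy of $W_M(x(1-\delta))$. Apply Lemma D.1 with $\varepsilon=1/(2S)$, assuming $\delta\to0$. With probability tending to one, no added subject is classified correctly by an optimal threshold vector, and then $L_\nu=W_M(x(1-\delta))$.

Let $E$ be the event that the actual sample contains the Poisson sample, in the coupling of Section A. On $E$ we have $L\ge L_\nu$. Therefore
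$$
\sup_{A\le S/M}\Pr(L\ge\ell)\ge\Pr\{W_M(x(1-\delta))\ge\ell\}-\Pr(E^c)-o(1). \tag{D.3}
$$

*Part (i).* With $\rho=x+\sqrt{Mx}$,
$$
\Big\{\frac{\rho}{\sigma_M(x)\sqrt N}\Big\}^3=\frac{S^{3/2}}M+\frac S{\sqrt N}\longrightarrow0 .
$$
We can thus choose $\delta\to0$ with $\delta\sqrt N\to\infty$ and $\delta\rho=o(\sigma_M(x))$. Chebyshev's inequality gives $\beta(N(1+\delta))\to1$ and $\Pr(E)\to1$. Moreover,
$$
c_M(x(1\pm\delta))=c_M(x)+O(\delta\rho),\qquad \sigma_M(x(1\pm\delta))\sim\sigma_M(x).
$$
The assertion follows from (D.1)–(D.3).

*Part (ii).* Here $x=nS$. Take $\delta=3\sqrt{(\log M)/n}$, which tends to zero. By the Poisson Chernoff bounds, both $1-\beta(N(1+\delta))$ and $\Pr(E^c)$ are at most $Me^{-n\delta^2/4}$, which tends to zero.

Since $x\delta=o(\sqrt{Mx})$, relation (D.1) gives
$$
W_M(x(1\pm\delta))=x+\{2+o_P(1)\}\sqrt{Mx}.
$$
The event in (ii) is $L>x+y\sqrt{Mx}$, so (D.2) and (D.3) complete the proof. ∎
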